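# Last-iterate lower and upper bounds for the self-adaptive generalized projected reflected gradient method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the last iterate of the inertial projected reflected gradient method with the self-adaptive step size of Zhou, Cai, Tan and Dong, for solvable monotone Lipschitz variational inequalities. With a small fixed step and no inertia, the projected reflected gradient method has residual $O(N^{-1/2})$. We show that the adaptive method loses this rate for every admissible choice of its parameters. There is an explicit $p_*<1/2$ such that, for each $p>p_*$, the rate $O(N^{-p})$ fails on an unconstrained cocoercive problem in $\ell^2$. In this problem the initial step times the Lipschitz constant is a sufficiently large constant, and the step is never reduced. Conversely, we prove the rate $O(N^{-1/4})$ for all admissible parameters, all closed convex feasible sets and all initial steps. The infimum of $p_*$ is $1/4$, so $1/4$ is the best exponent valid on the whole parameter range.

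**Keywords** Projected reflected gradient method · Variational inequality · Self-adaptive step size · Last iterate · Lower bound

**Mathematics Subject Classification** 47H05 · 47J20 · 65K15 · 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz. The variational inequality problem asks for $u^*\in C$ such that
$$\langle Au^*,u-u^*\rangle\ge0,\quad\forall u\in C.\tag{1}$$
Its solution set $S$ is assumed to be nonempty. We measure the error at $u\in C$ by the residual
$$\operatorname{res}(u)=\operatorname{dist}(0,Au+N_C(u)),$$
where $N_C$ is the normal cone. For $C=H$ this is $\|Au\|$.

The extragradient method of Korpelevich [2] solves (1) with two projections and two values of $A$ per step. Malitsky [3] reduced both numbers to one with the projected reflected gradient method
$$u_{n+1}=P_C\big(u_n-\mu A(2u_n-u_{n-1})\big),\qquad 0<\mu<(\sqrt2-1)/L.\tag{2}$$
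Dong, He and Liu [4], Thong, Gibali and Vuong [5], and Iyiola and Shehu [6] studied adaptive schemes of the form
$$\begin{cases}u_{n+1}=P_C(\omega_n-\mu_nAv_n),\\ v_{n+1}=u_{n+1}+\delta(u_{n+1}-u_n),\\ \omega_{n+1}=u_{n+1}+\theta(u_{n+1}-u_n).\end{cases}\tag{3}$$
Zhou, Cai, Tan and Dong [1] equipped (3) with a family of step-size rules that depend on a weight $\varepsilon$ and a safety factor $\eta$. They proved weak convergence, and linear convergence for strongly monotone $A$. They also suggested that tuning such rules leads to further acceleration.

It is natural to ask which rate can be added to their weak convergence theorem. For small fixed steps, $\operatorname{res}(u_N)=O(N^{-1/2})$ holds for the extragradient method [8, 9] and, by Cai and Zheng [7, Theorem 3], for (2). Shen and Kılınç-Karzan [10] designed parameter-free extragradient methods with last-iterate rate $o(N^{-1/2})$. Shehu [11] proved weak and linear convergence for another adaptive reflected method. We know of no earlier last-iterate bound, upper or lower, for the rules of [1] on merely monotone problems.

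We prove the following for the parameters allowed in [1].

- The rate $O(N^{-1/2})$ fails for every admissible parameter choice. More precisely, no rate $O(N^{-p})$ holds on all problems if
$$p>p_*=\frac{1+(1-\kappa)_+^{1/3}}4,$$
where $\kappa>0$ is given by (5) below. The examples are unconstrained and cocoercive, and $\mu_0L$ is a large constant independent of $N$ (Theorem 2).
- The rate $O(N^{-1/4})$ always holds, with a constant depending on the parameters, $\mu_0$, $L$ and the initial distance to $S$ (Theorem 1).
- No exponent larger than $1/4$ holds for all admissible parameters. This is so already for the adaptive version of (2) (Corollary 1).

The rule compares one inner product with the squared lengths of recent displacements. A slow drift of the iterates therefore hides a proportional amount of fast oscillation from it. We use this oscillation to restore monotonicity along an orbit whose residual would otherwise be impossibly large.

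Several tools come from earlier work. The energy estimate in Lemma 4 follows [3] and [1, Lemma 5]. The two-index recursion in Theorem 1 is of the type used by Kobayashi [12], and its analysis is related to the random-walk bounds of Cominetti, Soto and Vaisman [13]. Averaging the graph of a monotone operator underlies the transportation formula of [14]. Building operators by interpolation is standard in performance estimation [15], and rotating orbits serve as counterexamples in [16].

Section 2 contains three lemmas, and Section 3 recalls the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates $p_*$ for some parameter choices, and Section 7 concludes.

## 2 Preliminaries

**Definition 1** An operator $A$ is $(1/L)$-cocoercive if $\|Au-Av\|^2\le L\langle Au-Av,u-v\rangle$ for all $u,v\in H$. Such an operator is monotone and $L$-Lipschitz.

**Lemma 1** (see [15]) *Suppose that a family of pairs $(v_i,a_i)\in H\times H$ satisfies*
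$$\|a_i-a_k\|^2\le L\langle a_i-a_k,v_i-v_k\rangle\quad\text{for all }i,k.$$
*Then some $(1/L)$-cocoercive $A:H\to H$ satisfies $Av_i=a_i$ for all $i$.*

*Proof* The map $v_i\mapsto v_i-2a_i/L$ is nonexpansive. By the Kirszbraun–Valentine theorem it has a nonexpansive extension $T:H\to H$. Take $A=L(I-T)/2$. ∎

**Lemma 2** (Hardy) *If $g:[0,\infty)\to H$ is Lipschitz, $g(0)=0$ and $M>0$, then*
$$\int_0^\infty\|g\|^2e^{-\tau/M}d\tau\le4M^2\int_0^\infty\|g'\|^2e^{-\tau/M}d\tau.$$

*Proof* The left side equals $2M\int_0^\infty\langle g,g'\rangle e^{-\tau/M}d\tau$. Apply the Cauchy–Schwarz inequality. ∎

The next lemma is the source of the exponent $1/4$.

**Lemma 3** *Let $\Lambda_1,\dots,\Lambda_J\in[\Lambda_-,\Lambda_+]$, where $0<\Lambda_+\le\Lambda_-\sqrt J$, and let $c>0$. For $f:\{0,\dots,J\}^2\to\mathbb R$ put*
$$\mathcal Lf(j,k)=\frac{f(j,k)-f(j-1,k)}{\Lambda_j}+\frac{f(j,k)-f(j,k-1)}{\Lambda_k}.$$
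*If $f\le1$ and $\mathcal Lf(j,k)+c\,\mathbf 1_{j=k}f(j,k)\le0$ for all $j,k\ge1$, then $f(J,J)\le 6/(c\Lambda_-\sqrt J)$.*

*Proof* Put $T_j=\sum_{i\le j}\Lambda_i$, $X=T_j-T_k$ and $Y=2T_J-T_j-T_k$. Let $\ell=(\Lambda_-T_J)^{1/2}$, so that $\ell\ge\Lambda_-\sqrt J\ge\Lambda_+$. Direct computation gives
$$\mathcal L|X|=-2\cdot\mathbf 1_{j=k},\qquad\mathcal L(X^2)=-\Lambda_j-\Lambda_k,\qquad\mathcal LY=-2.$$
Hence
$$\bar f=\frac{6}{c\ell}+\frac{3|X|}{\ell}-\frac{X^2}{\ell^2}+\frac{\Lambda_-Y}{\ell^2}$$
satisfies $\mathcal L\bar f+c\,\mathbf 1_{j=k}\bar f\ge0$.

We show that $f\le\bar f$ on $\{|X|\le2\ell\}$, by induction on $j+k$. If $jk=0$ or $|X|\ge\ell$, then $\bar f\ge1$. Otherwise $(j-1,k)$ and $(j,k-1)$ both lie in this set, and
$$\Big(\frac1{\Lambda_j}+\frac1{\Lambda_k}+c\mathbf 1_{j=k}\Big)(f-\bar f)(j,k)\le\frac{(f-\bar f)(j-1,k)}{\Lambda_j}+\frac{(f-\bar f)(j,k-1)}{\Lambda_k}\le0.$$
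Finally, $\bar f(J,J)=6/(c\ell)$. ∎

## 3 The algorithm

We treat both algorithms of [1] together, under the following conditions.

**(C1)** $C$ is nonempty, closed and convex, $A:H\to H$ is monotone and $L$-Lipschitz, and $S\ne\emptyset$.

**(C2)** $\delta>0$, $0\le\theta<\frac{\delta}{2\delta+1}$ and $2\delta^2(1-3\theta)>\delta-\theta+2\delta\theta$.

**(C3)** One of the following holds.

- Version I: $\delta>1$, $\varepsilon>0$ and $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(\varepsilon+1,\frac{\varepsilon+1}\varepsilon,\varepsilon^2)$.
- Version II: $\varepsilon>1$ and $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(\varepsilon,\frac\varepsilon{\varepsilon-1},\varepsilon^2)$.

**(C4)** $0<\eta<\bar\eta$, where $\alpha=\varepsilon_1+\varepsilon_3$, $\beta=\varepsilon_2$ and
$$\bar\eta=\frac1{2\delta^2}\min\Big\{\frac{\delta-\theta-2\delta\theta}{\alpha},\frac{\delta-\theta}{\beta},\frac{2\delta^2(1-3\theta)-\delta+\theta-2\delta\theta}{\alpha},\frac{2\delta^2(1-3\theta)-\delta+\theta}{\beta}\Big\}.$$

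Parameters satisfying (C2)–(C4) are called *admissible*. Versions I and II are Algorithms 1 and 2 of [1]. By [1, Remark 3], Version II with $\varepsilon=\sqrt2$ includes the methods of [5, 6].

> **Algorithm 1** (Zhou, Cai, Tan and Dong [1])
>
> **Initialization:** Choose $\mu_0>0$, $u_0\in C$ and $v_{-1},v_0,\omega_0\in H$. For $n=0,1,\dots$ perform the following steps.
>
> **Step 1.** Compute $u_{n+1},v_{n+1},\omega_{n+1}$ by (3).
>
> **Step 2.** Put
> $$\Delta_n=\langle Av_n-Av_{n-1},v_n-u_{n+1}\rangle,$$
> $$\rho_n=\varepsilon_1\|u_n-v_{n-1}\|^2+\varepsilon_2\|u_n-v_n\|^2+\varepsilon_3\|u_{n+1}-v_n\|^2.$$
> Set $\mu_{n+1}=\mu_n$ if $\mu_n\Delta_n\le\eta\rho_n$, and $\mu_{n+1}=\eta\rho_n/\Delta_n$ otherwise.

We omit the stopping test of [1], which can be met only at a solution.

**Remark 1** Since $1/\varepsilon_1+1/\varepsilon_2=1$, we have $\rho_n\ge\|v_n-v_{n-1}\|^2+\varepsilon^2\|u_{n+1}-v_n\|^2$. Thus, as in [1, Remark 1],
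$$\Delta_n\le\frac L{2\varepsilon}\rho_n,\qquad\min\{\mu_0,2\varepsilon\eta/L\}\le\mu_{n+1}\le\mu_n.\tag{4}$$

**Remark 2** Define
$$h=2\delta-\frac{1+\theta}{1-\theta},\qquad\alpha_\pm=\alpha(\delta\pm1)^2+\beta\delta^2,$$
$$\kappa=\frac{(1+\theta)(1+2\delta)\,\eta\alpha_-}{(1-\theta)h\,[2(1+\theta)(1+\delta)-\eta\alpha_+]}.\tag{5}$$
Both $h$ and $\kappa$ are positive. Indeed, (C2) gives $\theta<\min\{\delta,1/2\}$ and $2\delta^2+\theta(1-2\delta)>\delta$, which forces $\delta>1/2$. It also gives $\delta(1-\theta)h>\theta(4\delta^2+\delta-1)\ge0$. Finally, $\eta\alpha$ and $\eta\beta$ are less than $1/(2\delta)$, so $\eta\alpha_+<2+\delta$.

## 4 Convergence rate

Assume (C1)–(C4), fix $u^*\in S$, and put
$$D=\max\{\|u_0-u^*\|,\|v_0-u^*\|,\|\omega_0-u^*\|\}.$$
The case $D=0$ is trivial. After rescaling $A$ and the variable, we may assume in the proofs that $\mu_0=D=1$. The letters $c,K$ denote positive constants that depend only on the parameters and on $\mu_0L$. They may change from line to line.

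### 4.1 The energy inequality

Write
$$a_n=Av_n,\quad d_n=u_n-u_{n-1},\quad e_n=u_n-v_{n-1},\quad\tilde d_n=u_{n+1}-\omega_n,\quad z_n=u_n+\tfrac\theta{1-\theta}d_n,$$
$$r_n^2=\|d_n\|^2+\|d_{n-1}\|^2,\quad\lambda_n=\tfrac{\mu_n}{1-\theta},\quad\xi_n=\mu_{n-1}-\mu_{n+1}.$$
For $n\ge1$ we have $e_{n+1}=d_{n+1}-\delta d_n$ and $\tilde d_n=d_{n+1}-\theta d_n$. Also $\xi_n\ge0$ and $\sum\xi_n\le2$.

**Lemma 4** *The following statements hold.*

*(i) For $n\ge2$, $r_{n+1}\le Kr_n$ and $\operatorname{res}(u_n)\le Kr_n$.*

*(ii) There are numbers $q_n\in[cr_n^2,Kr_n^2]$ such that $E_n(x)=\|z_n-x\|^2+q_n$ satisfies, for $n\ge2$ and $x\in C$,*
$$2\lambda_n\langle a_n,v_n-x\rangle+cr_n^2\le E_n(x)-E_{n+1}(x)+K\xi_nr_n^2.\tag{6}$$

*(iii) $\sup_n\|u_n-u^*\|\le K$, $\operatorname{res}(u_1)\le K$ and $\sum_{n\ge2}r_n^2\le K$.*

*Proof* (i) The vector $g_n=-\tilde d_{n-1}/\mu_{n-1}-a_{n-1}$ belongs to $N_C(u_n)$. Hence
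$$\operatorname{res}(u_n)\le L\|e_n\|+\|\tilde d_{n-1}\|/\mu_{n-1}.\tag{7}$$
Since $u_n=P_C(u_n+\mu_ng_n)$, we also get
$$\|d_{n+1}\|\le\|\theta d_n-\mu_n(a_n-a_{n-1})+(\mu_n/\mu_{n-1})\tilde d_{n-1}\|\le Kr_n.$$

(ii) The inclusions for $g_{n+1}$ and $g_n$, and Step 2, give
$$\mu_n\langle a_n,u_{n+1}-x\rangle\le-\langle\tilde d_n,u_{n+1}-x\rangle,$$
$$\mu_{n-1}\langle a_{n-1},v_n-u_{n+1}\rangle\le\langle\tilde d_{n-1},e_{n+1}\rangle,\qquad\mu_{n+1}\Delta_n\le\eta\rho_n.$$
For the second inequality, test $g_n$ at $u_{n+1}$ and add $\delta$ times the test at $u_{n-1}$. Combining the three inequalities and using (4) and (i), we obtain
$$\mu_n\langle a_n,v_n-x\rangle\le-\langle\tilde d_n,u_{n+1}-x\rangle+\langle\tilde d_{n-1},e_{n+1}\rangle+\eta\rho_n+K\xi_nr_n^2.$$
Let
$$\Phi_n=\|u_n-x\|^2-\theta\|u_{n-1}-x\|^2=(1-\theta)\|z_n-x\|^2-\tfrac\theta{1-\theta}\|d_n\|^2.$$
Then
$$-2\langle\tilde d_n,u_{n+1}-x\rangle\le\Phi_n-\Phi_{n+1}-(1-\theta)\|d_{n+1}\|^2+2\theta\|d_n\|^2.$$
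From $\tilde d_{n-1}=(1-\theta/\delta)d_n+(\theta/\delta)e_n$ we get
$$2\langle\tilde d_{n-1},e_{n+1}\rangle\le\tfrac{\delta-\theta}{\delta^2}\big(\|d_{n+1}\|^2-\|\delta d_n\|^2-\|e_{n+1}\|^2\big)+\tfrac\theta\delta\big(\|e_n\|^2+\|e_{n+1}\|^2\big).$$
Put $s_n=\Phi_n+2\theta\|d_n\|^2+(\theta/\delta+2\eta\varepsilon_1)\|e_n\|^2$ and
$$b_0=\min\Big\{\tfrac{\delta-\theta-2\delta\theta}{\delta^2}-2\eta\alpha,\ \tfrac{\delta-\theta}{\delta^2}-2\eta\beta\Big\},\qquad c_0=1-3\theta-\tfrac{\delta-\theta}{\delta^2}+\tfrac{b_0}2.$$
Condition (C4) says precisely that $b_0,c_0>0$. Since $\|e_{n+1}\|^2+\|\delta d_n\|^2\ge\frac12\|d_{n+1}\|^2$, it follows that
$$2\mu_n\langle a_n,v_n-x\rangle+c_0\|d_{n+1}\|^2\le s_n-s_{n+1}+K\xi_nr_n^2.$$
Now take $E_n=(s_n+c_0\|d_n\|^2+\frac{c_0}2\|d_{n-1}\|^2)/(1-\theta)$. This gives (6). The bounds on $q_n$ follow from $2\theta\ge\theta/(1-\theta)$.

(iii) Since $u^*=P_C(u^*-\mu Au^*)$ for every $\mu>0$, the points $u_1,u_2$ lie within distance $K$ of $u^*$. Then (7) bounds $\operatorname{res}(u_1)$. Put $G_n=\langle Au^*,u_n-u^*\rangle\ge0$. Monotonicity gives
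$$G_1\le\operatorname{res}(u_1)\|u_1-u^*\|\le K,\qquad\langle a_n,v_n-u^*\rangle\ge(1+\delta)G_n-\delta G_{n-1}.$$
By (6), $V_n=E_n(u^*)+2\delta\lambda_nG_{n-1}$ satisfies $V_2\le K$ and $V_{n+1}\le(1+K\xi_n)V_n-cr_n^2$. The claims follow. ∎

### 4.2 The last iterate

We will use one iterate as the comparison point $x$ for another. The points $v_n$ need not lie in $C$, so we first average them.

Let $\Omega\subset C$ be the closed convex hull of $\{u_n:n\ge1\}$. Keep all quantities with index at least $2$. For integers $i\le1$, redefine
$$u_i=v_i=z_i=u_1,\quad a_i=Au_1,\quad d_i=0,\quad q_i=0,\quad\lambda_i=\lambda_2,\quad r_i=\xi_i=1.$$
For $x\in\Omega$ we have $\langle Au_1,u_1-x\rangle\le\operatorname{res}(u_1)\|u_1-x\|\le K$. Thus (6) holds for all $n\in\mathbb Z$ and $x\in\Omega$. Moreover, for all $i\in\mathbb Z$,
$$v_i=u_i+\delta d_i,\qquad z_i=u_i+\tfrac\theta{1-\theta}d_i,\qquad\|d_i\|\le r_i\le Kr_{i-1}.$$

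Regard $a,v,\lambda,r,\xi$ as functions on $\mathbb R$ that take their $i$th value on $[i,i+1)$. Let $z(t)$ and $E(t,x)$ be the piecewise linear interpolants of $z_i$ and $E_i(x)$. For $M\ge1$ define
$$\mathcal Eg(t)=\frac1M\int_0^\infty g(t-\tau)e^{-\tau/M}d\tau,\qquad\mathcal Bg(t)=\frac1h\int_0^hg(t-\tau)\,d\tau,\qquad\mathcal F=\mathcal E\mathcal B=\mathcal B\mathcal E,$$
and put
$$y=\mathcal Ez,\qquad R^2=\mathcal E(r^2),\qquad\bar v=\mathcal F(\lambda v)/\mathcal F\lambda.$$
Then $\mathcal E[E(\cdot,x)](t)=\|y(t)-x\|^2+Q(t)$, where $Q\ge0$ does not depend on $x$.

Until $M$ is fixed, $c$ and $K$ are independent of $M$, while $K_M$ may depend on it. For $g\ge0$ and $\tau\ge0$,
$$\mathcal Eg(t-\tau)\le e^{\tau/M}\mathcal Eg(t),\qquad\mathcal Fg\le K\mathcal Eg,\qquad\mathcal F(r^2)\ge cR^2.\tag{8}$$
The last inequality follows from $r_i\le Kr_{i-1}$.

**Lemma 5** *If $e^{-1/M}\ge\delta/(1+\delta)$, then $\bar v(t)\in\Omega$ for all $t$, and*
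$$Q\le K_MR^2,\qquad\|\bar v-y\|^2\le\Big(\frac KM+K_M\,\mathcal E\xi\Big)R^2.$$

*Proof* We have $\bar v(t)=\sum_iw_iv_i$ with probability weights $w_i=\lambda_i\mathcal F\mathbf 1_{[i,i+1)}(t)/\mathcal F\lambda(t)$. By (8) and $\lambda_i\ge\lambda_{i+1}$, they satisfy $w_i\ge e^{-1/M}w_{i+1}$. Hence
$$\bar v(t)=\sum_i\big((1+\delta)w_i-\delta w_{i+1}\big)u_i$$
is a convex combination of the $u_i$.

Since $\|z'\|\le Kr$, Lemma 2 gives $\mathcal E[\|z-z(t)\|^2](t)\le K_MR(t)^2$. We also have $\|v-z\|\le Kr$ and $E(\tau,x)\le2\|z(\tau)-x\|^2+Kr(\tau)^2$. Taking $x=z(t)$, we obtain
$$Q(t)\le K_MR(t)^2,\qquad\mathcal F[\|v-z(t)\|^2](t)\le K_MR(t)^2.\tag{9}$$

The variance of $\lambda$ under the average $\mathcal F$ at time $t$ is at most
$$K\mathcal E[\lambda-\lambda(t)](t)=K\sum_{i+1\le t}(\lambda_i-\lambda_{i+1})e^{-(t-i-1)/M}\le K_M\mathcal E\xi(t).$$
The vector $\bar v-\mathcal Fv$ is the covariance of $\lambda$ and $v$ divided by $\mathcal F\lambda$. By (9) and Cauchy–Schwarz, $\|\bar v-\mathcal Fv\|^2\le K_M(\mathcal E\xi)R^2$.

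It remains to estimate $\mathcal Fv-y=\mathcal E(\mathcal Bv-z)$. By linearity,
$$(\mathcal Bv-z)(t)=\sum_id_i\,\psi(t-i),$$
where $\psi$ is the function $\mathcal Bv-z$ for the scalar sequence $u_i=\mathbf 1_{i\ge0}$. It is bounded and supported in $[-1,1+h]$. The definition of $h$ gives
$$\int\psi=\delta-\frac h2-\frac12-\frac\theta{1-\theta}=0.$$
So $\psi$ has a primitive $\psi_1$ supported in the same interval, and $\mathcal Bv-z=W'$ for $W(t)=\sum_id_i\psi_1(t-i)$. From $\|d_i\|\le Kr_{i-2}$ we get $\|W(t)\|^2\le K\int_{t-h-3}^tr^2$. Thus $\|W\|^2\le KMR^2$ and $\|\mathcal EW\|^2\le KR^2$. Since $\mathcal EW'=(W-\mathcal EW)/M$, we conclude that $\|\mathcal Fv-y\|^2\le KR^2/M$. ∎

**Theorem 1** *Assume (C1)–(C4). For every $\mu_0>0$, the iterates of Algorithm 1 satisfy*
$$\operatorname{res}(u_N)\le\frac{KD}{\mu_0N^{1/4}},\qquad N\ge1,$$
*where $K$ depends only on $\delta,\theta,\varepsilon,\eta$ and $\mu_0L$.*

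*Proof* Fix a large integer $n$. Put $J=\lfloor n/(2h)\rfloor$ and $t_j=n-(J-j)h\in[n/2,n]$ for $0\le j\le J$. In this proof a subscript $j$ or $k$ denotes evaluation at $t_j$ or $t_k$. Define
$$\Lambda_j=h\mathcal F\lambda(t_j)\in[c,K],\qquad\Psi_j(x)=\frac{\mathcal F[\lambda\langle a,v-x\rangle](t_j)}{\mathcal F\lambda(t_j)},$$
$$f(j,k)=\|y_j-y_k\|^2+Q_j+Q_k.$$

*Step 1: a two-index inequality.* Apply $h\mathcal F$ to (6), whose energy difference is $-\partial_tE(t,x)$. By (8), for $j\ge1$ and $x\in\Omega$,
$$2\Lambda_j\Psi_j(x)+cR_j^2\le\|y_{j-1}-x\|^2+Q_{j-1}-\|y_j-x\|^2-Q_j+K\mathcal E(\xi r^2)(t_j).\tag{10}$$
Average the inequalities $\langle a_i-a_l,v_i-v_l\rangle\ge0$ with the weights $w_i$ at $t_j$ and $w_l$ at $t_k$. This gives
$$\Psi_j(\bar v_k)+\Psi_k(\bar v_j)\ge0.\tag{11}$$

Take $x=\bar v_k$ in (10). We have $\|y_j-y_{j-1}\|=h\|\mathcal Fz'(t_j)\|\le KR_j$. So replacing $\bar v_k$ by $y_k$ on the right costs at most
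$$KR_j\|\bar v_k-y_k\|\le\frac c2R_j^2+\Big(\frac KM+K_M\mathcal E\xi(t_k)\Big)R_k^2.$$
Divide the result by $\Lambda_j$, add the same inequality with $j$ and $k$ exchanged, and use (11). Now fix $M$ so large that Lemma 5 applies and the terms with $K/M$ are absorbed. We obtain
$$\mathcal Lf(j,k)+c(R_j^2+R_k^2)\le\frac{\chi_j}{\Lambda_j}+\frac{\chi_k}{\Lambda_k},\qquad\chi_j=K\big[(\mathcal E\xi)R^2+\mathcal E(\xi r^2)\big](t_j).$$

*Step 2: comparison.* We have $f\le K$ and $f(j,j)=2Q_j\le KR_j^2$. Therefore
$$f(j,k)-\sum_{1\le i\le j}\chi_i-\sum_{1\le i\le k}\chi_i$$
satisfies the hypotheses of Lemma 3 after division by a constant. By Jensen's inequality, $Q(n)\ge cq_n\ge cr_n^2$. Consequently
$$r_n^2\le\frac K{\sqrt n}+K\sum_{j=1}^J\chi_j.\tag{12}$$

*Step 3: the changes of step size.* For $l\ge1$ put
$$m_l=\max_{1\le i\le l}\sqrt i\,r_i^2\ge1,\qquad\zeta_l=\sum_{i\le l}(1+l-i)^{1/2}e^{-(l-i)/M}\xi_i.$$
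Then $\sum_{l\ge1}\zeta_l\le K$, and $r_i^2\le m_l(1+l-i)^{1/2}/\sqrt l$ for all $i\le l$. It follows that $\chi_j\le K\zeta_lm_l/\sqrt l$ when $t_j\in(l,l+1]$. Each such interval contains at most $K$ of the $t_j$, and $n/4\le l<n$. So (12) gives
$$\sqrt n\,r_n^2\le K+K\sum_{1\le l<n}\zeta_lm_l.$$
After enlarging $K$, this holds for all $n\ge1$. The right side is nondecreasing in $n$, so it also bounds $m_n$. The discrete Gronwall inequality yields $m_n\le K$, and Lemma 4 finishes the proof. ∎

**Remark 3** By Lemma 4, the iterate with the smallest $r_n$ among $2\le n\le N$ has residual $O(N^{-1/2})$. The next section shows that the last iterate can be polynomially worse.

## 5 Lower bound

Fix admissible parameters and an exponent $p$ with
$$p_*=\tfrac14\big(1+(1-\kappa)_+^{1/3}\big)<p<\tfrac12.$$
Put $b=4p-1\in(0,1)$ and $\nu=(1-b)/(6b^3)$. Since $1-b^3<\kappa$, we may fix $\kappa_1\in(1-b^3,\kappa)$. Constants in this section may depend on the parameters and on $p$, but never on $N$.

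### 5.1 A two-sided orbit

**Lemma 6** *Let $F(y)=\sqrt{1+y^2}-1$. For small $\tau>0$, the function $\varphi=e^{-\tau F}/\tau$ is positive definite, $\varphi''(0)=-1$, and*
$$g(y)=2p\,\varphi(y)-\tfrac12y\varphi'(y)+\nu\varphi''(y)$$
*satisfies $g(0)-g(y)\ge-\nu\kappa_1$ for all $y\in\mathbb R$.*

*Proof* The function $x\mapsto e^{-\tau\sqrt x}$ is completely monotone. Hence $\varphi$ is a mixture of Gaussians and is positive definite. Clearly $\varphi''(0)=-1$. With $G=\varphi(0)-\varphi$,
$$g(0)-g(y)=2pG-\tfrac12yG'+\nu(G''-1).$$
As $\tau\to0$, $G\to F$ in $C^2$ on bounded intervals. Writing $X=\sqrt{1+y^2}$, we have
$$2pF-\tfrac12yF'+\nu(F''-b^3)=\Big(b-\frac1X\Big)\Big[\frac{X-1}2-\nu\Big(b^2+\frac bX+\frac1{X^2}\Big)\Big].$$
Both factors increase with $X$ and vanish at $X=1/b$, so their product is nonnegative. As $\kappa_1>1-b^3$, the claim holds on any fixed bounded interval for small $\tau$.

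For large $|y|$, use $G\ge Fe^{-\tau F}$ and $|\varphi''|\le1$ to get
$$g(0)-g(y)\ge\tfrac12G\,(b-1/X)-2\nu.$$
Choose $y_0>0$ with $\frac12F(b-1/X)>2\nu$ at $y_0$. For small $\tau$ the same holds with $G$ in place of $F$. It then holds for all $|y|\ge y_0$, because both factors increase with $|y|$. ∎

For a sequence $(u_n)$ write
$$\mathsf Au_n=-u_{n+1}+(1+\theta)u_n-\theta u_{n-1},\qquad\mathsf Vu_n=(1+\delta)u_n-\delta u_{n-1}.$$
When $C=H$ and $\mu_n=1$, the iteration (3) reads $A(\mathsf Vu_n)=\mathsf Au_n$.

**Lemma 7** *There are a constant $L_1$ and a sequence $(u_n)_{n\in\mathbb Z}$ in a separable infinite-dimensional real Hilbert space $H_0$ such that $a_n=\mathsf Au_n$ and $v_n=\mathsf Vu_n$ have the following properties.*

*(i) The pairs $(v_n,a_n)$, together with $(0,0)$, satisfy the hypothesis of Lemma 1 with $L=L_1$.*

*(ii) $\langle a_n-a_{n-1},v_n-u_{n+1}\rangle\le\eta\rho_n$ for all $n\in\mathbb Z$.*

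*(iii) $\|u_n-u_{n-1}\|\le K$ and $\|u_n\|\le K(1+\max\{-n,0\})^p$ for all $n\in\mathbb Z$.*

*(iv) $\langle a_j,u_0-v_j\rangle>0$ for some $j\ge1$.*

*Proof* Since $\kappa_1<\kappa$, formula (5) shows that there is $B>0$ with
$$4(1+\theta)(1+2\delta)B>(1-\theta)h\kappa_1,\qquad8(1+\theta)(1+\delta)B<\eta(\alpha_-+4B\alpha_+).\tag{13}$$
We take $u_n=(x_n,\tilde x_n)$, with a slow and a fast component in orthogonal spaces. The construction has a large parameter $s$, which is fixed last. The symbol $o(1)$ refers to $s\to\infty$ and is uniform in all time variables.

*Step 1: the slow component.* Fix $\varphi$ as in Lemma 6. By Bochner's theorem, it is the Fourier transform of a finite symmetric measure. All moments of this measure are finite because $\varphi$ is smooth. Regard its complex $L^2$ space as a real Hilbert space. The curve $\Phi(y)=e^{iy\,\cdot}$ in this space has bounded derivatives and satisfies
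$$\langle\Phi(y),\Phi(\tilde y)\rangle=\varphi(y-\tilde y),\qquad\|\Phi'\|=1.$$
Put $\gamma=(\nu/h)^{1/2}$ and
$$\sigma(t)=s+\log(1+e^{-t}),\qquad m(t)=\exp\Big(-p\int_0^t\sigma^{-1}\Big),\qquad\psi(t)=\gamma\int_0^t\sigma^{-1/2},$$
$$x(t)=m(t)\Phi(\psi(t)),\qquad x_n=x(n),\qquad w=m^2/\sigma.$$
We have $-1<\sigma'<0$ and $|\sigma''|\le1$. Hence $m''/m$ and $m'''/m$ are $O(\sigma^{-2})$, while $\psi''$ and $\psi'''$ are $O(\sigma^{-3/2})$. In particular,
$$\|x'\|^2=\gamma^2w(1+o(1)),\qquad\|x''\|=o(\sqrt w),\qquad w(t+1)=w(t)(1+o(1)).\tag{14}$$

Consider $\Gamma(t,t')=\langle x(t),x(t')\rangle=m(t)m(t')\varphi(y)$, where $y=\psi(t)-\psi(t')$. Put $W=(w(t)+w(t'))/2$. The derivatives of $\log m$ and $\log\sigma$ are bounded in absolute value by $\psi'/(\gamma\sqrt s)$. So between $t$ and $t'$, the functions $m$ and $\sigma$ change by a factor of at most $e^{|y|/(\gamma\sqrt s)}$. On the other hand, $\varphi$ and its derivatives are $O(e^{-\tau|y|})$. Therefore, in the first three orders of derivatives of $\Gamma$, we may evaluate $m$ and $\sigma$ at a common point and replace $m^2/\sigma$ by $W$, with error $o(W)$.

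Since $\psi''/\psi'=-\sigma'/(2\sigma)$, Cauchy's mean value theorem gives $\psi'(t)-\psi'(t')=\vartheta y/(2\sigma(t''))$ for some $\vartheta\in[0,1]$ and some $t''$ between $t$ and $t'$. With subscripts denoting partial derivatives, we obtain
$$-(\Gamma_1+\Gamma_2)=W\big(2p\varphi(y)-\tfrac12\vartheta y\varphi'(y)+o(1)\big).$$
Each of $\Gamma_{11}$, $\Gamma_{22}$ and $-\Gamma_{12}$ equals $W(\gamma^2\varphi''(y)+o(1))$, and all third derivatives are $o(W)$.

Taylor's formula at $(t,t')=(n,k)$ gives
$$\langle\mathsf Ax_n,\mathsf Vx_k\rangle=-(1-\theta)\Gamma_1-\tfrac{1+\theta}2\Gamma_{11}-\delta(1-\theta)\Gamma_{12}+o(W).$$
Add the same formula with $n$ and $k$ exchanged. Using $2\delta(1-\theta)-(1+\theta)=(1-\theta)h$, $h\gamma^2=\nu$ and $-y\varphi'\ge0$, we get
$$\langle\mathsf Ax_n,\mathsf Vx_k\rangle+\langle\mathsf Ax_k,\mathsf Vx_n\rangle\le(1-\theta)W(g(y)+o(1)),\tag{15}$$
with equality when $n=k$. Hence
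$$\langle\mathsf Ax_n-\mathsf Ax_k,\mathsf Vx_n-\mathsf Vx_k\rangle\ge(1-\theta)W\big(g(0)-g(y)+o(1)\big).\tag{16}$$

*Step 2: the fast component.* For small $\varrho>0$, work in the complex $L^2$ space of the uniform probability on $[\pi-\varrho,\pi+\varrho]$, again regarded as a real space. Put
$$\tilde x_n(\omega)=\gamma\sqrt{Bw(n)}\,e^{in\omega}.$$
Up to errors $o(\sqrt{w(n)})$, the operations $\mathsf A$ and $\mathsf V$ multiply $\tilde x_n$ by
$$\hat a(\omega)=-e^{i\omega}+1+\theta-\theta e^{-i\omega},\qquad\hat v(\omega)=1+\delta-\delta e^{-i\omega}.$$
Let $\Theta$ be the minimum of $\operatorname{Re}(\hat a\overline{\hat v})$ on the interval. As $\varrho\to0$, it tends to $2(1+\theta)(1+2\delta)$. By (13), for small $\varrho$,
$$2\Theta B\gamma^2>(1-\theta)\nu\kappa_1.\tag{17}$$
For $n\ne k$ we have
$$\langle\mathsf A\tilde x_n-\mathsf A\tilde x_k,\mathsf V\tilde x_n-\mathsf V\tilde x_k\rangle\ge2\Theta B\gamma^2W\Big(1-\Big|\frac{\sin\varrho(n-k)}{\varrho(n-k)}\Big|\Big)+o(W).\tag{18}$$

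*Step 3: proof of (ii).* We list the contributions after division by $\gamma^2w(n)$. By (14), the slow component contributes $o(1)$ to the inner product and $\alpha_-+o(1)$ to $\rho_n$. The fast component contributes $8(1+\theta)(1+\delta)B$ and $4B\alpha_+$ respectively, up to $O(\varrho)+o(1)$. So (ii) follows from the second inequality in (13), for small $\varrho$ and large $s$. We now fix $\varrho$.

*Step 4: proof of (i).* By (17) and Lemma 6, there is $J$, independent of $s$, such that the right sides of (16) and (18) add up to at least $cW$ when $|n-k|>J$ and $s$ is large.

If $0<|n-k|\le J$, then $|y|\le\gamma J/\sqrt s$. So the right side of (16) is $o(W)$, while that of (18) is at least $cW$. Thus, for large $s$,
$$\langle a_n-a_k,v_n-v_k\rangle\ge cW\quad\text{for all }n\ne k.$$
Letting $y\to\infty$ in Lemma 6 gives $g(0)\ge-\nu\kappa_1$. By (17) and the equality case of (15),
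$$2\langle a_n,v_n\rangle\ge w(n)\big[(1-\theta)g(0)+2\Theta B\gamma^2+o(1)\big]\ge cw(n).$$
Since $\|a_n\|^2\le Kw(n)$, property (i) follows.

*Step 5: proof of (iv) and (iii).* For fixed $j$, the slow component contributes $((1-\theta)(j+\delta)\gamma^2+o(1))w(0)$ to $\langle a_j,u_0-v_j\rangle$. The fast component contributes at least $-(K+o(1))w(0)$, with $K$ independent of $j$. Choosing first $j$ and then $s$ large proves (iv).

For $t\le0$ we have $\sigma(t)\ge s+|t|$, and hence $m(t)\le(1+|t|/s)^p$. For $t\ge0$ we have $m(t)\le1$. As $2p<1$, it follows that $w\le1/s$ everywhere. This proves (iii). ∎

### 5.2 Slow convergence of the algorithm

Starting the orbit of Lemma 7 at time $-N$ already gives a slow run. One extra coordinate lets us take all the starting points equal.

**Theorem 2** *Let the parameters be admissible and let $p>p_*$. There are $c,L_0,N_0>0$, depending only on the parameters and $p$, such that the following holds for every $\mu_0>0$, with $C=H=\ell^2$.*

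*(i) For each $N\ge N_0$ there are an operator $A$ and a unit vector $u_0$ for which Algorithm 1 satisfies*
$$\|Au_N\|\ge\frac{c}{\mu_0N^{p}}.$$

*(ii) There are a single operator $A$ and a vector $u_0$ for which*
$$\limsup_{N\to\infty}N^p\|Au_N\|=\infty.$$

*In both cases $A$ is $(\mu_0/L_0)$-cocoercive, $A0=0$, the starting points are $u_0=v_0=\omega_0=v_{-1}$, and $\mu_n=\mu_0$ for all $n$.*

*Proof* We may assume $p<1/2$ and, by scaling $A$, that $\mu_0=1$.

(i) For $\lambda\in(0,\varepsilon\eta]$, define real numbers by
$$\zeta_{-1}=\zeta_0=1,\qquad\mathsf A\zeta_n=\lambda\mathsf V\zeta_n\quad(n\ge0).$$
The characteristic polynomial is $z^2-(1+\theta-\lambda(1+\delta))z+\theta-\lambda\delta$. For small $\lambda$ both roots lie in the open unit disc, so $\zeta_n\to0$ geometrically. For $n\ge1$, $\mathsf V\zeta_n$ is a polynomial of degree $n$ in $\lambda$. Choosing a small $\lambda$ outside a countable set, we ensure that
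$$\inf_{n\ge1}|\mathsf V\zeta_n-1|>0.\tag{19}$$

Let $u_n,v_n,a_n$ be as in Lemma 7. In $H_0\oplus\mathbb R\cong\ell^2$, put
$$U_n=(u_{n-N},N^p\zeta_n),\qquad V_n=\mathsf VU_n,\qquad A_n=\mathsf AU_n\qquad(n\ge0),$$
with $U_{-1}=V_{-1}=U_0$ and $A_{-1}=A_0$. For $n\ge1$, the first components of $V_n$ and $A_n$ are $v_{n-N}$ and $a_{n-N}$. By Lemma 7(i), these pairs and $(0,0)$ satisfy the hypothesis of Lemma 1 with $L=\max\{L_1,\lambda\}$.

Let $(V,A')$ be any one of those pairs. By (19) and Lemma 7(iii),
$$\langle A_0-A',V_0-V\rangle\ge cN^{2p}-KN^p,\qquad\|A_0-A'\|^2\le KN^{2p}.$$
For large $N$, Lemma 1 therefore gives a $(1/L_0)$-cocoercive operator $A$ with $A0=0$ and $AV_n=A_n$ for all $n$. The constant $L_0$ does not depend on $N$.

Next we check that $\Delta_n\le\eta\rho_n$ for all $n\ge0$. Both sides are sums over the two components. By (4) and $\lambda\le\varepsilon\eta$, the scalar component satisfies this inequality with $\eta/2$ in place of $\eta$.

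- For $n\ge2$, the first component satisfies it by Lemma 7(ii).
- For $n=1$, the first component contributes $O(1)$, while the scalar component leaves a margin of at least $\frac12\eta\beta\delta^2\lambda^2N^{2p}$.
- For $n=0$, we have $\Delta_0=0$.

Thus, for large $N$, Algorithm 1 started at $U_0$ generates $(U_n)$ with $\mu_n\equiv1$.

Take $j$ from Lemma 7(iv). By monotonicity and the geometric decay of $\zeta_n$,
$$\|AU_N\|\,\|U_N-V_{N+j}\|\ge\langle A_{N+j},U_N-V_{N+j}\rangle\longrightarrow\langle a_j,u_0-v_j\rangle>0$$
as $N\to\infty$. The factor $\|U_N-V_{N+j}\|$ stays bounded. Hence $\|AU_N\|\ge c$, whereas $\|U_0\|\le KN^p$. Replacing $A$ by $A(\|U_0\|\,\cdot)/\|U_0\|$ preserves cocoercivity and the step sizes, and proves (i).

(ii) Choose $p'\in(p_*,p)$. For each large $k$, take the problem in (i) with exponent $p'$ and $N=2^k$, and dilate it so that its starting point has norm $1/k$. The direct sum of these operators is defined on $\ell^2$, vanishes at $0$, and has the same cocoercivity constant. The direct sum of the starting points belongs to $\ell^2$.

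Every summand satisfies $\Delta_n\le\eta\rho_n$ for all $n$, so the sum does too. The step size never changes, and the summands evolve independently. Therefore $\|Au_{2^k}\|\ge c\,2^{-kp'}/k$, which proves (ii). ∎

**Corollary 1** *For each of Versions I and II, $p=1/4$ is the largest exponent such that $\operatorname{res}(u_N)=O(N^{-p})$ for all admissible parameters, all $\mu_0>0$ and all problems satisfying (C1). For Version II this remains true if $\delta=1$, $\theta=0$ and $\varepsilon=\sqrt2$ are fixed and only $\eta$ varies.*

*Proof* By Theorems 1 and 2, it suffices to show that $\kappa$ can approach $1$.

In Version II with $\delta=1$, $\theta=0$ and $\varepsilon=\sqrt2$, we have $\alpha=\beta$ and $\bar\eta=1/(2\alpha)$. Formula (5) becomes
$$\kappa=\frac{3\eta}{8\bar\eta-5\eta},$$
which tends to $1$ as $\eta\uparrow\bar\eta$.

In Version I, take $\theta=0$ and let $\varepsilon$ be the positive root of $\varepsilon^3+\varepsilon^2=1$. Again $\alpha=\beta$, and now $\bar\eta=1/(2\delta\alpha)$. Thus $\kappa\to1$ as $\delta\downarrow1$ and $\eta/\bar\eta\uparrow1$. ∎

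## 6 Examples

The table evaluates $\kappa$ and $p_*$ for $\eta=0.99\bar\eta$, the choice made in the experiments of [1]. The first two rows are the settings of the comparisons in Examples 1 and 2 there. The third row is the adaptive version of (2). The entries are rounded values of the formulas, not results of simulations.

| Version | $\delta$ | $\theta$ | $\varepsilon$ | $\kappa$ | $p_*$ |
|---|---|---|---|---|---|
| I | 1.1 | 0.05 | 1 | 0.388 | 0.462 |
| I | 1.1 | 0.01 | 0.5 | 0.587 | 0.436 |
| II | 1 | 0 | $\sqrt2$ | 0.974 | 0.324 |

For instance, with the parameters in the third row, there is a single cocoercive problem on which the residual of the last iterate is not $O(N^{-1/3})$.

## 7 Conclusions

On monotone Lipschitz problems, the weak convergence theorem of [1] can be supplemented by the last-iterate rate $O(N^{-1/4})$. No larger exponent holds on its whole parameter range. Moreover, no admissible choice of $\delta,\theta,\varepsilon,\eta$ gives the fixed-step rate $O(N^{-1/2})$ for all problems and all initial steps.

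The lower bound needs $\mu_0L$ to exceed a constant. Some restriction of this kind is natural, since by (4) the rule is inactive for every operator with $\mu_0L\le2\varepsilon\eta$. For an individual parameter choice, we have shown only that the worst-case exponent lies in $[1/4,p_*]$, and we leave its exact value open.

## References

1. Zhou, X., Cai, G., Tan, B., Dong, Q.-L.: A modified generalized version of projected reflected gradient method in Hilbert spaces. Numer. Algorithms **95**, 117–147 (2024)
2. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody **12**, 747–756 (1976)
3. Malitsky, Y.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502–520 (2015)
4. Dong, Q.L., He, S., Liu, L.: A general inertial projected gradient method for variational inequality problems. Comput. Appl. Math. **40**, 168 (2021)
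5. Thong, D.V., Gibali, A., Vuong, P.T.: An explicit algorithm for solving monotone variational inequalities. Appl. Numer. Math. **171**, 408–425 (2022)
6. Iyiola, O.S., Shehu, Y.: Inertial version of generalized projected reflected gradient method. J. Sci. Comput. **93**, 24 (2022)
7. Cai, Y., Zheng, W.: Accelerated single-call methods for constrained min-max optimization. arXiv:2210.03096
8. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261
9. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228
10. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662
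11. Shehu, Y.: A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355
12. Kobayashi, Y.: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan **27**, 640–665 (1975)
13. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)
14. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: ε-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer, Dordrecht (1999)
15. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
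16. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
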